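# Quantum Finite-Sum Convex Optimization without the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be convex functions whose subgradients can be queried in superposition, and let $\psi$ be a known convex function. We give a quantum algorithm that finds an $\epsilon$-optimal point of $F=\frac1n\sum_i f_i+\psi$ with $\tilde O(n+\sqrt n\,d^{3/4})$ queries whenever $d\le n$. It needs neither smoothness nor strong convexity, and the accuracy and the condition number enter only through logarithms. At high accuracy this is optimal for $d\le n^{2/3}$, up to logarithmic factors. If each $f_i$ is a maximum of polynomially many unknown affine functions, the algorithm uses $\tilde O(n+d)$ queries, which is optimal in the same sense for every $d\le n$. Classical algorithms need $\tilde\Omega(nd^{1/3})$ queries, even on this smaller class. Thus there is an unconditional polynomial speedup between quantum and classical algorithms working in the same dimension.

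## 1 Introduction

Training a model on $n$ examples usually means minimizing
$$F(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d, \tag{1}$$
where $f_i$ is the loss on example $i$ and $\psi$ is a known regularizer.

There are two main classical approaches. Accelerated variance reduction uses $\tilde O(n+\sqrt{n\kappa})$ component gradients at condition number $\kappa$ (Allen-Zhu, 2017), which is optimal in high dimension (Woodworth and Srebro, 2016). Cutting-plane methods need no smoothness and depend logarithmically on the accuracy, but they use $\tilde O(nd)$ component gradients (Vaidya, 1996; Lee et al., 2015). Dong et al. (2022) reduce this to $\tilde O(\sum_i d_i)$ when $f_i$ depends on only $d_i$ coordinates.

Zhang et al. (2024) introduced the quantum version of the problem. For $d\le n$, their bound for smooth, strongly convex sums is $\tilde O(n+\sqrt\kappa\,(nd)^{1/3})$, which improves on variance reduction when $d<\sqrt n$. They also gave lower bounds in high dimension and asked for better algorithms. Since then, Childs (2026) and Augustino et al. (2026) have proved quantum lower bounds nearly linear in $d$ for optimizing a single convex function. Senge (2026) reports a claim that smooth finite sums have no quantum speedup in high dimension.

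In moderate dimension, two questions remain. Must the quantum cost grow polynomially with $\kappa$ or $1/\epsilon$? And is there a provable speedup, given that the lower bound of Woodworth and Srebro needs $d$ larger than $n$?

**Contributions.** We answer both questions in the oracle model of Zhang et al.

**Definition 1 (Quantum finite-sum oracle).** Fix a subgradient $\nabla f_i(x)$ for each $i$ and $x$. A query is one use of the following unitary or its inverse:
$$O_F:\ |x\rangle|i\rangle|0\rangle\mapsto|x\rangle|i\rangle|\nabla f_i(x)\rangle .$$

The oracle gives no function values. We count only queries and treat real arithmetic as exact.

**Problem 1 (Finite-sum convex optimization).** The functions $f_i,\psi:\mathbb R^d\to\mathbb R$ are convex. We are given $L$ and $R$ such that $F$ has a minimizer of norm at most $R$, and $\|\nabla f_i(x)\|\le L$ for $\|x\|\le 2R$. Output $x$ with $\mathbb E F(x)\le F^*+\epsilon$.

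This covers the four cases studied by Zhang et al. (see Section 3.4):

1. the $f_i$ are $\ell$-smooth, $\psi$ is $\mu$-strongly convex, and $F(0)-F^*\le\Delta$ (here $\kappa=\ell/\mu$);
2. the $f_i$ are $\ell$-smooth, and a minimizer has norm at most $R$;
3. the $f_i$ are $L$-Lipschitz, $\psi$ is $\mu$-strongly convex, and $F(0)-F^*\le\Delta$;
4. the $f_i$ are $L$-Lipschitz, and a minimizer has norm at most $R$.

Our bound involves one structural parameter.

**Definition 2 (Gradient complexity).** An instance has gradient complexity at most $p\in[1,d]$ if, for each $i$, the vectors $\nabla f_i(x)$ lie in a union of at most $e^p$ linear subspaces of dimension at most $p$. The algorithm knows $p$, but it does not know the subspaces.

Every instance has gradient complexity at most $d$. A loss that depends on $k$ linear features has $p\le k$. A maximum of $N$ affine functions has $p=O(1+\log N)$, if the oracle returns the slope of an active piece. The multiclass hinge loss with $N$ classes is an example.

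Throughout, $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $n$, $d$ and $LR/\epsilon$.

**Theorem 1 (Informal version of Theorem 3 and Corollary 1).** Problem 1 can be solved with
$$\tilde O\big(n+\sqrt{(n+d)d}\;p^{1/4}\big)$$
quantum queries. In particular:

- for $d\le n$, all four cases take $\tilde O(n+\sqrt n\,d^{3/4})$ queries;
- piecewise linear losses with polynomially many pieces take $\tilde O(n+d)$ queries.

**Theorem 2 (Informal version of Proposition 1 and Theorem 5).** In each of the four cases, with all parameters polynomial in $nd$, quantum algorithms need $\Omega(n)$ queries and randomized classical algorithms need $\tilde\Omega(nd^{1/3})$. In Cases 3 and 4, both bounds hold for piecewise linear losses with $O(d)$ pieces.

For $d\le n^{2/3}$, minimizing any convex finite sum therefore costs about as much as computing one full gradient. For piecewise linear losses this remains true up to $d=n$, where the classical cost is $\tilde\Omega(n^{4/3})$.

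*Table 1. Query bounds for $d\le n$. The lower bounds hold at inverse-polynomial accuracy.*

| | Convex losses | Polynomially many linear pieces |
|---|---|---|
| Classical upper bound, cutting planes | $\tilde O(nd)$ | $\tilde O(nd)$ |
| Classical upper bound, Case 1 (Allen-Zhu, 2017) | $\tilde O(n+\sqrt{n\kappa})$ | not applicable |
| Quantum upper bound, Case 1 (Zhang et al., 2024) | $\tilde O(n+\sqrt\kappa(nd)^{1/3})$ | not applicable |
| Classical lower bound (**this work**) | $\tilde\Omega(nd^{1/3})$ | $\tilde\Omega(nd^{1/3})$ |
| Quantum upper bound (**this work**) | $\tilde O(n+\sqrt n\,d^{3/4})$ | $\tilde O(n)$ |
| Quantum lower bound (from majority) | $\Omega(n)$ | $\Omega(n)$ |

**Techniques.** A cutting-plane method makes about $d$ cuts. Finding each one by Grover search among $n$ candidates costs $\sqrt n\,d$ in total, as Apers and Gribling (2023) observe for linear programs. We go below this cost in three steps.

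1. *Bound the total depth of the cuts.* We use the Steiner point of the remaining search region, in a metric that grows over time. The method makes $\tilde O(n+d)$ cuts, and their depths sum to $\tilde O(W)$, where $W\approx n+d\sqrt p$.
2. *Search only for cuts that many components offer.* If $W/D^2$ components offer a cut of depth $D$, quantum search finds one in $D\sqrt{n/W}$ queries. These costs sum to $\tilde O(\sqrt{nW})$. Rarer violations are tolerated and averaged away. Weights on the components prevent any one of them from being violated too often.
3. *Certify a margin with Gaussian probes.* A strong violation yields a deep cut if we know a point with a feasible ellipsoid around it. Logarithmically many Gaussian probes per component certify such an ellipsoid. A probe can have correlation about $\sqrt p$ with the subgradient it receives, which accounts for the factor $\sqrt p$ in $W$.

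The control of the Steiner point's movement by mean width comes from nested convex body chasing (Bubeck et al., 2020). Rank-one changes of metric are familiar from rescaling algorithms (Dunagan and Vempala, 2008; Dadush et al., 2017). The weight doubling follows Clarkson (1995), and the amortization of quantum searches resembles Kothari (2014). Gaussian probes are used in randomized smoothing (Duchi et al., 2012). Dong et al. (2022) also maintain both inner and outer approximations of the components.

**Open questions.**

- For general losses with $n^{2/3}\ll d\le n$, our bounds do not match. The gap is at most $\tilde O(n^{1/4})$. Do $\tilde O(n+d)$ queries always suffice?
- We do not analyze gate complexity. Can the same query bound be reached with little computation per query?

## 2 Preliminaries

**Notation.** Let $B$ be the Euclidean unit ball, let $[n]=\{1,\dots,n\}$, and let $\|x\|_A=\sqrt{x^\top Ax}$. A *minorant* of $\phi$ is an affine function $a\le\phi$.

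In the algorithm we scale so that $L=R=1$, assume $\epsilon\le1$, and put $\Lambda=\lceil C\ln(2nd/\epsilon)\rceil$. A quantity is *polynomially bounded* if it is at most $(nd\Lambda/\epsilon)^{O(1)}$. We choose the absolute constant $C$ so large that $\Lambda\ge10^4$ and each of the finitely many such bounds used below is at most $e^{\Lambda/16}$.

**Quantum search.** Amplitude amplification is our only quantum subroutine.

**Lemma 1 (Brassard et al., 2002).** Given a known distribution $q$ on $[n]$, a predicate and $\theta\in(0,1]$, there is a quantum procedure that evaluates the predicate $O(\Lambda/\sqrt\theta)$ times. It returns either a marked index or "none". If the marked indices have $q$-mass at least $\theta$, it returns "none" with probability at most $e^{-\Lambda}$.

If at most $k\le n$ indices are marked, we can list them with $O(\Lambda\sqrt{nk})$ evaluations and error probability at most $ke^{-\Lambda}$. To do so, use the uniform distribution with $\theta=k/n,(k-1)/n,\dots,1/n$, and unmark each index that is found.

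**The Steiner point.** Let $Q\subset\mathbb R^N$ be nonempty, compact and convex, with support function $H_Q$. For a standard Gaussian $\xi$, let $X_Q(\xi)$ be the almost surely unique maximizer of $\langle\xi,\cdot\rangle$ over $Q$. The *Gaussian width* and the *Steiner point* are
$$w(Q)=\mathbb E H_Q(\xi),\qquad s(Q)=\mathbb E X_Q(\xi)=\mathbb E[\xi H_Q(\xi)].$$
The last equality is Gaussian integration by parts. We have $s(Q)\in Q$. The width is monotone and translation invariant, and comparison with a segment gives $\operatorname{diam}Q\le\sqrt{2\pi}\,w(Q)$.

**Lemma 2.** Suppose that $\sqrt N\operatorname{diam}Q\le e^{\Lambda/8}$.

(a) For every nonempty compact convex $Q'\subseteq Q$,
$$\|s(Q)-s(Q')\|\le\sqrt\Lambda\,\big(w(Q)-w(Q')\big)+\tfrac14 .$$

(b) If $Q^+$ is $Q$ stretched by the factor $\sqrt{1+1/\Lambda}$ along a unit vector $v$, then
$$w(Q^+)\le w(Q)+2\,\mathbb E\,\langle v,X_Q(\xi)-s(Q)\rangle_++1 .$$

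The proof is in Appendix A.1.

## 3 The Quantum Algorithm

**Theorem 3.** Problem 1 with gradient complexity at most $p$ can be solved with an expected $\tilde O\big(n+\sqrt{(n+d)d}\,p^{1/4}\big)$ queries.

### 3.1 Reduction to constant accuracy

We shrink a duality gap by repeatedly solving the following problem. Put $G=4/\epsilon$.

**Problem 2 (Gap reduction).** We have quantum subgradient access to convex functions $\phi_i:\mathbb R^d\to[0,\infty)$. We know a convex $G/2$-Lipschitz function $\chi:B\to[0,\infty)$. We also know a point $y\in B$ and the values $\phi_i(y)$, which satisfy
$$\sum_i\phi_i(y)+\chi(y)=1 .$$
For each $i$, the subgradients returned on $2B$ have norm at most $G/(2n)$. They lie in at most $e^p$ subspaces of dimension at most $p+1$. Output one of the following:

- **(P)** a point $c\in B$ and numbers $m_i\ge\phi_i(c)$ with $\sum_im_i+\chi(c)\le7/8$;
- **(D)** minorants $a_i$ of $\phi_i$ with $\sum_ia_i+\chi\ge1/8$ on $B$. The slope of $a_i$ must be a convex combination of $0$ and subgradients of $\phi_i$ returned on $2B$.

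**Theorem 4.** Algorithm 2 solves Problem 2 with probability at least $1-e^{-\Lambda/16}$, using an expected $\tilde O\big(\sqrt{(n+d)(n+d\sqrt p)}\big)$ queries. The query bound holds even when the promises of Problem 2 fail.

*Proof of Theorem 3.* Define
$$\hat\psi(x)=\min_{v\in B}\{\psi(v)+\|x-v\|\}.$$
This function is convex, $1$-Lipschitz, and at most $\psi$ on $B$. If $y\in B$ and $v$ attains the minimum, then $F(v)\le f(y)+\hat\psi(y)$. So it suffices to minimize $\Phi=\sum_if_i+n\hat\psi$ over $B$ to within $n\epsilon$.

We maintain a point $y\in B$ and minorants $\alpha_i$ of $f_i-f_i(y)$ whose slopes have norm at most $1$. Put
$$\lambda=\min_B\Big(\sum_i\alpha_i+n\hat\psi\Big),\qquad\Gamma=n\hat\psi(y)-\lambda .$$
The number $\Gamma$ is known, and $\Phi(y)-\min_B\Phi\le\Gamma$. We start from $y=0$ and $\alpha_i(x)=\langle\nabla f_i(0),x\rangle$, which costs $n$ queries and gives $\Gamma\le2n$.

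While $\Gamma>n\epsilon$, apply Theorem 4 to
$$\phi_i=\frac{f_i-f_i(y)-\alpha_i}{\Gamma},\qquad\chi=\frac{\sum_i\alpha_i+n\hat\psi-\lambda}{\Gamma}.$$
These functions satisfy the promises of Problem 2, with $\phi_i(y)=-\alpha_i(y)/\Gamma$.

- On outcome (P), replace $y$ by $c$ and $\alpha_i$ by $\alpha_i-\alpha_i(c)-\Gamma m_i$. This is a minorant of $f_i-f_i(c)$, because $\phi_i\ge0$ and $\phi_i(c)\le m_i$. The new gap is $\Gamma(\sum_im_i+\chi(c))\le\frac78\Gamma$.
- On outcome (D), replace $\alpha_i$ by $\alpha_i+\Gamma a_i$. Its slope is a convex combination of vectors of norm at most $1$. The value $\lambda$ rises by at least $\Gamma/8$, so the new gap is again at most $\frac78\Gamma$.

Thus $O(\log(2/\epsilon))$ rounds suffice. We stop after that many rounds, or earlier if a call aborts. All rounds succeed with probability at least $1-\epsilon$. In any event $y\in B$, so the final error is at most $4$. The expected error is therefore at most $5\epsilon$, and rescaling $\epsilon$ finishes the proof. ∎

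We now prove Theorem 4, using the parameters
$$\rho=3\sqrt{p+\Lambda},\qquad W=16n+d\rho,\qquad K=6\Lambda,\qquad\beta=\frac1{32K}.$$

First we deal with the lack of function values. Put $u_i=\phi_i(y)+1/n$ and
$$\tilde\phi_i(x)=\frac{\phi_i((1-\beta)x+\beta y)-\beta u_i}{1-\beta}. \tag{2}$$
This function is convex, and $\tilde\phi_i\le\phi_i$.

**Lemma 3.** For $x\in2B$, a deterministic procedure $\mathtt{Cut}(i,x)$ uses $O(\Lambda^2)$ queries and returns a minorant $a$ of $\phi_i$ with slope $\nabla\phi_i(x)$ and $a(x)\ge\tilde\phi_i(x)$.

The proof is in Appendix A.2.

### 3.2 A cutting-plane method with bounded total depth

The method keeps lower models $h_i\le\phi_i$, initially zero, and a matrix $A$, initially $d\Lambda I$. Its search region is
$$P=\Big\{(x,t)\in B\times\mathbb R^n:\ t_i\ge h_i(x)\text{ for all }i,\quad\sum_it_i+\chi(x)\le\tfrac14\Big\}.$$
We measure distances, widths and Steiner points in the Euclidean coordinates $(A^{1/2}x,Wt)$. The *center* $(z,t)$ is the Steiner point of $P$, mapped back to the original coordinates. Define *target heights* $b_i=2t_i+\frac1{8n}$. Since $(z,t)\in P$, we have $t_i\ge0$ and
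$$\sum_ib_i+\chi(z)\le\tfrac58. \tag{3}$$

A *correction* is a triple $(i,a,\eta)$ with $\eta\in\mathbb R^d$, where $a$ is a minorant of $\phi_i$ returned by $\mathtt{Cut}$. Writing $g$ for the slope of $a$, we require
$$a(z+\eta)>b_i,\qquad\langle g,\eta\rangle\le\rho\|g\|_{A^{-1}}. \tag{4}$$
With $\sigma=\|g\|_{A^{-1}}$, the *depth* of the correction is
$$\delta=\frac{\max\{a(z+\eta)-t_i,\ 2\rho\sigma\}}{\sigma+1/W}. \tag{5}$$

> **Algorithm 1: $\mathtt{Update}(i,a,\eta)$**
>
> 1. Set $h_i\leftarrow\max\{h_i,a\}$.
> 2. If $\min_B(\sum_jh_j+\chi)\ge1/8$, terminate with outcome (D).
> 3. Compute the new center with $A$ unchanged. If it is at distance less than $\delta/2$ from the old center, *rescale*: set $A\leftarrow A+gg^\top/(\Lambda\sigma^2)$ and compute the center again.

In step 2, the minimax theorem gives convex combinations $a_j$ of the pieces of $h_j$ that satisfy (D).

**Lemma 4.** For any adaptively chosen sequence of corrections, the calls to $\mathtt{Update}$ that do not terminate have total depth at most $W\Lambda^3$. Each has depth at least $1$, and there are at most $(16n+d)\Lambda^3$ of them.

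The proof is in Appendix A.3. If the center moves far, the width of $P$ falls in proportion to the depth. If it does not, rescaling adds only $O(\rho)$ to the width, and this can happen only $\tilde O(d)$ times.

### 3.3 Finding corrections by quantum search

An *anchor* is a pair $(c,m)\in B\times\mathbb R^n$ such that
$$\phi_i\Big(c+\frac e{2K}\Big)+\frac1{2KW}\le m_i\qquad\text{for all }i\text{ and all }\|e\|_A\le1. \tag{6}$$
The matrix $A$ only increases, so an anchor remains an anchor. Our goal is to bring its value $\sum_im_i+\chi(c)$ down to $7/8$.

Let $T$ be the power of two in $[\sqrt W,2\sqrt W)$. The *levels* are $D=1,2,4,\dots,T$. For the current anchor and center, define
$$x_D(e)=\Big(1-\frac1D\Big)c+\frac{z+e}D,\qquad\tau_{i,D}=\Big(1-\frac1D\Big)m_i+\frac{b_i}D .$$
Given *probes* $\eta_1,\dots,\eta_\Lambda\in\mathbb R^d$, component $i$ *fails* level $D$ if, for some $j$, the minorant $a=\mathtt{Cut}(i,x_D(\eta_j))$ satisfies $a(x_D(\eta_j))>\tau_{i,D}$. Otherwise it *passes*.

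Let $D_i$ be the smallest level that $i$ passes, or $2T$ if there is none. For fixed probes, $D_i$ is computed deterministically with $\tilde O(1)$ queries, so it can also be computed in superposition over $i$. Finally, put
$$\theta_D=\min\Big\{\frac1D,\frac W{2nD^2}\Big\}.$$

> **Algorithm 2: Quantum gap reduction**
>
> Initialize $h_i=0$, $A=d\Lambda I$, $c=y$ and $m_i=\phi_i(y)+G+1$. Run the following epoch $K\Lambda$ times, and then output $(c,m)$ as outcome (P).
>
> 1. Set the weights $\omega_i\leftarrow1$.
> 2. For $s=1,\dots,T$:
>    - **(a) Attempt.** Draw fresh independent probes $\eta_j\sim N(0,A^{-1})$. Put $q_i=\frac1{2n}+\frac{\omega_i}{2\sum_k\omega_k}$. For each level $D$ in increasing order, search for an $i$ with $D_i>D$, using Lemma 1 with $q$ and $\theta_D$. If one is found, take a pair $(a,\eta_j)$ witnessing its failure at level $D$, call $\mathtt{Update}(i,a,\eta_j)$, and restart (a).
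>    - **(b) Accept.** If all the searches return "none", record $(z^s,b^s)=(z,b)$.
>    - **(c) Reweight.** Draw $U$ uniformly from $[T]$. List the indices with $D_i\ge U$, using $\min\{n,\lfloor4W/U^2\rfloor\}$ as a bound on their number. Double their weights.
> 3. Let $(\bar z,\bar b)$ be the average of the recorded pairs. Set
> $$c\leftarrow(1-\beta)\Big[\big(1-\tfrac1K\big)c+\tfrac1K\bar z\Big]+\beta y,$$
> $$m_i\leftarrow(1-\beta)\Big[\big(1-\tfrac1K\big)m_i+\tfrac1K\bar b_i\Big]+\beta u_i+\frac1{2KW}.$$
>
> Abort if the nonterminating calls to $\mathtt{Update}$, counted over all epochs, exceed $(16n+d)\Lambda^3$ in number or $3KW\Lambda^3$ in total level.

The analysis rests on two lemmas, proved in Appendices A.4 and A.5.

**Lemma 5.** Condition on the history before an attempt. Except with probability at most a polynomially bounded multiple of $e^{-\Lambda/8}$, its probes have both of the following properties.

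(a) Every $\eta_j$ lies in $B$, and $\langle g,\eta_j\rangle\le\rho\|g\|_{A^{-1}}$ for every $g=\nabla\phi_i(x)$ with $i\in[n]$ and $x\in2B$.

(b) If $i$ passes level $D$, then $\tilde\phi_i(x_D(e))\le\tau_{i,D}$ for all $\|e\|_A\le1$.

A *fault* is a failure of these properties, or an error in a search or listing.

**Lemma 6.** Until the first fault, every accepted attempt has $D_i\le T$ for all $i$, and the bound used in step 2(c) is valid. Write $D_i^s$ for $D_i$ at the $s$-th acceptance of an epoch. Given a fault-free history, the probability that the epoch ends without a fault and violates
$$\frac1T\sum_{s=1}^TD_i^s\le K\qquad\text{for all }i \tag{7}$$
is at most $(n+1)e^{-\Lambda}$.

*Proof of Theorem 4.* By the abort rule, the number of attempts is polynomially bounded. Hence, with probability at least $1-e^{-\Lambda/16}$, there is no fault and (7) holds in every completed epoch. We prove correctness on this event. The initial pair $(c,m)$ is an anchor, and we argue by induction over epochs.

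*A failure at level $D$ gives a deep correction.* Let $(a,\eta)$ witness the failure of component $i$. By (6),
$$m_i-a(c)\ge\frac{\sigma+1/W}{2K}.$$
Since $a$ is affine, the inequality $a(x_D(\eta))>\tau_{i,D}$ gives
$$a(z+\eta)-b_i>(D-1)\big(m_i-a(c)\big)\ge\frac{(D-1)(\sigma+1/W)}{2K}.$$
Together with Lemma 5(a), this proves (4). As $b_i\ge t_i$, it also gives $\delta\ge(D-1)/(2K)$. Since $\delta\ge1$, we obtain $D\le3K\delta$. By Lemma 4, the algorithm never aborts.

*An epoch produces an anchor.* Fix $e$ with $\|e\|_A\le1$, where $A$ is the matrix at the end of the epoch. Then $e$ also lies in the unit ball of every earlier matrix. By Lemma 5(b), the epigraph of $\tilde\phi_i$ contains the points
$$(c,m_i)+\frac1{D_i^s}\big[(z^s+e,\,b_i^s)-(c,m_i)\big],\qquad s\in[T].$$
It also contains $(c,m_i)$. Give the $s$-th point weight $D_i^s/(TK)$, and give the remaining weight, which is nonnegative by (7), to $(c,m_i)$. Convexity yields
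$$\tilde\phi_i\Big(\big(1-\tfrac1K\big)c+\tfrac1K(\bar z+e)\Big)\le\big(1-\tfrac1K\big)m_i+\tfrac1K\bar b_i .$$
By (2), the updated pair $(c',m')$ satisfies
$$\phi_i\Big(c'+\frac{(1-\beta)e}K\Big)\le m_i'-\frac1{2KW}.$$
Since $1-\beta\ge1/2$, it is an anchor.

*The value decreases.* Let $V=\sum_im_i+\chi(c)\ge0$. Using (3), the convexity of $\chi$ and the identity $\sum_iu_i+\chi(y)=2$, we get
$$V'\le\Big(1-\frac1K\Big)V+\frac5{8K}+2\beta+\frac n{2KW}\le\Big(1-\frac1K\Big)V+\frac3{4K}.$$
The initial value is polynomially bounded, so $V\le7/8$ after $K\Lambda$ epochs. The algorithm therefore returns (P), unless it has already returned (D).

*Query complexity.* This part does not assume the good event. An attempt that ends at level $D$ costs
$$\sum_{\text{levels }D'\le D}\tilde O\big(\theta_{D'}^{-1/2}\big)=\tilde O\Big(\sqrt D+D\sqrt{n/W}\Big).$$
By the abort rule, $\tilde O(n+d)$ attempts call $\mathtt{Update}$, and their levels sum to $\tilde O(W)$. By Cauchy–Schwarz, their total cost is $\tilde O(\sqrt{(n+d)W})$.

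There are $\tilde O(T)$ accepted attempts, which cost $\tilde O(W^{3/4}+\sqrt{nW})$ together. Each listing costs $\tilde O(\sqrt{nW}/U)$, and $\mathbb E[1/U]=\tilde O(1/T)$. So all the listings have expected cost $\tilde O(\sqrt{nW})$. Since $\sqrt W=\tilde O(n+d)$, the total is
$$\tilde O\big(\sqrt{(n+d)W}\big)=\tilde O\Big(\sqrt{(n+d)(n+d\sqrt p)}\Big). \qquad ∎$$

### 3.4 Corollaries for the four settings

**Corollary 1.** Each of the four cases can be solved with an expected $\tilde O(n+\sqrt{n+d}\,d^{3/4})$ queries. The parameters $\ell,\mu,L,R,\Delta$ and $\epsilon$ enter only through logarithms.

*Proof.* In Cases 1 and 3, strong convexity allows $R=\sqrt{2\Delta/\mu}$. In Cases 1 and 2, query every $\nabla f_i(0)$ and move the linear terms $\langle\nabla f_i(0),x\rangle$ into $\psi$. This allows $L=2\ell R$. Now apply Theorem 3 with $p=d$. ∎

## 4 Lower Bounds

### 4.1 Quantum algorithms

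The following standard reduction shows that the term $n$ is necessary.

**Proposition 1.** In each of the four cases, accuracy $\epsilon=1/(6n^2)$ requires $\Omega(n)$ quantum queries. This holds in every dimension, with $p=1$ and the remaining parameters equal to $1$.

*Proof.* Assume that $n$ is odd; otherwise set one component to zero. For $r\in\{\pm1\}^n$, let $f_i(x)=-r_ix_1$ and $\psi(x)=\|x\|^2/2$. If $x_1$ does not have the sign of $\sum_ir_i$, then $x$ has error at least $1/(2n^2)$. By Markov's inequality, an optimizer computes majority with probability at least $2/3$. This takes $\Omega(n)$ quantum queries (Beals et al., 2001). ∎

### 4.2 Classical algorithms

The hard instance is a chain of random vectors, in the tradition of Nemirovski (1994) and Woodworth and Srebro (2016). Each link belongs to a random component. That device appears in lower bounds for the maximal loss (Carmon et al., 2021) and for finite-sum minimax problems (Peng et al., 2026).

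**Definition 3 (Hard instance).** Let $\gamma=20\sqrt{\ln(nd)}$. Let $k$ be the largest multiple of $8$ with $k^3\le c_0d/\ln^2(nd)$, where $c_0$ is a small absolute constant. Choose $v_1,\dots,v_k\in\{\pm d^{-1/2}\}^d$ and $i_1,\dots,i_k\in[n]$ uniformly and independently. Define the *links*
$$\lambda_1(x)=\tfrac k2-\langle v_1,x\rangle,\qquad\lambda_j(x)=\langle v_{j-1}-v_j,x\rangle\quad(2\le j\le k),$$
and put
$$M(x)=\max\{1,\gamma\|x\|_\infty\},\qquad f_i(x)=\max\Big\{M(x),\ \max_{j:\,i_j=i}\lambda_j(x)\Big\}.$$
The oracle returns the slope of the first active piece in a fixed order.

Each component has $O(d)$ pieces. The common term $M$ hides a link until the algorithm has found the previous one.

**Lemma 7.** Suppose that $k$ exceeds a sufficiently large constant.

(a) With probability at least $9/10$, some $x^*$ has $\|x^*\|\le\sqrt d$ and $f(x^*)=1$.

(b) A classical algorithm making at most $nk/64$ queries outputs $x$ with $f(x)\le1+1/n$ with probability at most $1/10$. This holds even if a query also reveals $f_i$ on the ball of radius $1/(10\gamma)$ around the query point.

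**Theorem 5.** Suppose that $d/\ln^2(nd)$ exceeds a sufficiently large constant. In each of the four cases, with $\epsilon=1/(4n)$ and $\ell,1/\mu,L,R,\Delta$ polynomial in $nd$, a randomized classical algorithm needs
$$\Omega\big(nd^{1/3}/\log^{2/3}(nd)\big)$$
queries in the worst case, even with access to function values. In Cases 3 and 4 this holds for piecewise linear components with $O(d)$ pieces.

The proofs are in Appendix B.

## Appendix A. Proof Details for the Quantum Algorithm

### A.1 Proof of Lemma 2

(a) Put $E(\xi)=H_Q(\xi)-H_{Q'}(\xi)$, so that $0\le E(\xi)\le\|\xi\|\operatorname{diam}Q$. For a unit vector $v$, let $\zeta=\langle v,\xi\rangle$. Then
$$\langle v,s(Q)-s(Q')\rangle=\mathbb E[\zeta E(\xi)].$$
The event $|\zeta|\le\sqrt\Lambda$ contributes at most $\sqrt\Lambda\,(w(Q)-w(Q'))$. By Cauchy–Schwarz, its complement contributes at most
$$\sqrt N\operatorname{diam}Q\cdot\big(\mathbb E[\zeta^2;\,|\zeta|>\sqrt\Lambda]\big)^{1/2}\le e^{\Lambda/8}e^{-\Lambda/6}\le\tfrac14 .$$

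(b) Translate and rotate so that $s(Q)=0$ and $v$ is the first coordinate vector. Write $X=X_Q$ and $r=\sqrt{1+1/\Lambda}$, and let $\xi^+=(r\xi_1,\xi_2,\dots,\xi_N)$. Then $H_{Q^+}(\xi)=H_Q(\xi^+)$, and
$$H_Q(\xi^+)-H_Q(\xi)\le\langle\xi^+-\xi,X(\xi^+)\rangle=(1-1/r)\,\xi_1^+X_1(\xi^+).$$
We have $1-1/r\le1/(2\Lambda)$. The density of $\xi^+$ relative to the standard Gaussian is at most $\exp(\xi_1^2/(2\Lambda))$. Hence
$$w(Q^+)-w(Q)\le\frac1{2\Lambda}\,\mathbb E\Big[|\xi_1|\,e^{\xi_1^2/(2\Lambda)}\,|X_1(\xi)|\Big].$$
The event $|\xi_1|\le\sqrt\Lambda$ contributes at most $\mathbb E|X_1|$. This equals $2\mathbb E(X_1)_+$, because $\mathbb EX_1=0$. The complement contributes at most
$$\operatorname{diam}Q\cdot\mathbb E\big[|\xi_1|e^{\xi_1^2/4};\,|\xi_1|>\sqrt\Lambda\big]\le2e^{\Lambda/8}e^{-\Lambda/4}\le1 . \qquad ∎$$

### A.2 Proof of Lemma 3

Let $\varphi(s)=\phi_i(y+s(x-y))$ for $s\in[0,1]$. One query gives a subgradient $\varphi'(s)$, and $|\varphi'(s)|\le3G$. Put $r=1-\beta$. Choose $J=O(\Lambda^2)$ so that $\varepsilon_0=3Gr^J$ is at most $\beta/(2n)$, and compute
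$$S=\sum_{j=1}^J(r^{j-1}-r^j)\,\varphi'(r^j).$$
Apply the subgradient inequality at $r^j$, first toward $r^{j-1}$ and then toward $r^{j+1}$. Summing over $j$ gives
$$S\le\varphi(1)-\varphi(r^J),\qquad rS\ge\varphi(r)-\varphi(r^{J+1}).$$
Both $\varphi(r^J)$ and $\varphi(r^{J+1})$ are within $\varepsilon_0$ of the known value $\varphi(0)$.

Let $a$ have slope $\nabla\phi_i(x)$ and value $a(x)=\varphi(0)+S-\varepsilon_0$. The first inequality gives $a(x)\le\phi_i(x)$, so $a$ is a minorant. The second gives
$$\varphi(r)\le r\,a(x)+\beta\varphi(0)+2\varepsilon_0\le r\,a(x)+\beta u_i .$$
By (2), this says that $\tilde\phi_i(x)\le a(x)$. ∎

### A.3 Proof of Lemma 4

Let $\Psi$ be the Gaussian width of $P$ in the current coordinates. Points of $P$ satisfy $x\in B$ and $\|t\|_1\le1/4$. So initially
$$\Psi\le d\sqrt\Lambda+\tfrac W4\sqrt{2\ln(2n)}\le2W\sqrt\Lambda .$$
We show by induction that $\Psi\le24W\Lambda^2$ and that there are at most $d\Lambda^2$ rescalings. The first bound is polynomial, so Lemma 2 applies at each step.

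Consider a nonterminating correction, and put $\nu=a(z+\eta)-t_i$. By (4),
$$\nu>t_i+\frac1{8n}. \tag{8}$$
If $\sigma\ge1/W$, then (5) gives $\delta\ge\rho$. Otherwise it gives $\delta\ge\nu W/2\ge W/(16n)$. In both cases,
$$\delta\ge\frac W{16n+d}\ge1. \tag{9}$$

Let $(z',t')$ be the center after the cut and before any rescaling. Let $r$ be its distance from $(z,t)$. Then $|a(z')-a(z)|\le\sigma r$ and $|t_i'-t_i|\le r/W$. Since $a(z')\le t_i'$,
$$\nu-\rho\sigma\le a(z)-t_i\le(\sigma+1/W)\,r. \tag{10}$$

*Case 1: $r\ge\delta/2$.* There is no rescaling. By Lemma 2(a) and $\delta\ge1$, the width decreases by at least $\delta/(4\sqrt\Lambda)$.

*Case 2: $r<\delta/2$.* If $\nu\ge2\rho\sigma$, then (5) and (10) would give $r\ge\delta/2$. Hence $\nu<2\rho\sigma$. It follows that $\sigma>0$, that $\delta\le2\rho$, and that $(\sigma+1/W)r<\rho\sigma$. Combining these facts with (4) and (8) gives
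$$t_i'\le t_i+r/W\le3\rho\sigma,\qquad a(z')\ge a(z+\eta)-\rho\sigma-\sigma r\ge-2\rho\sigma .$$

Let $(X,Y)$ be the random maximizer in the cut region, written in the original coordinates. Its mean is $(z',t')$, and $Y_i\ge\max\{0,a(X)\}$. Therefore
$$\mathbb E\Big(\frac{\langle g,X-z'\rangle}\sigma\Big)_+=\mathbb E\Big(\frac{a(X)-a(z')}\sigma\Big)_+\le\frac{\mathbb EY_i}\sigma+2\rho\le5\rho .$$

The vector $v=A^{-1/2}g/\sigma$ has unit length, and the new matrix is $A^{1/2}(I+vv^\top/\Lambda)A^{1/2}$. Up to a rotation, the rescaling is thus a stretch by $\sqrt{1+1/\Lambda}$ along $(v,0)$. By Lemma 2(b), the width increases by at most $10\rho+1\le11\rho$. The determinant of $A$ is multiplied by $1+1/\Lambda$.

*The number of rescalings.* After $j\le d\Lambda^2+1$ rescalings, the initial width plus all the increases is at most
$$2W\sqrt\Lambda+11\rho j\le24W\Lambda^2. \tag{11}$$
The method has not terminated, so the $G$-Lipschitz function $\sum_ih_i+\chi$ is below $1/8$ at some $x_0\in B$. It is then at most $1/4$ on the ball $x_0+\frac1{16G}(B-x_0)\subseteq B$. This ball lies in the projection of $P$ to the $x$-coordinates. Hence
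$$\frac{\sqrt{\lambda_{\max}(A)}}{8G}\le\operatorname{diam}P\le\sqrt{2\pi}\,\Psi .$$
So $\lambda_{\max}(A)$ is polynomially bounded, and
$$e^{j/(2\Lambda)}\le(1+1/\Lambda)^j\le\det A\le e^{d\Lambda/2}.$$
This gives $j\le d\Lambda^2$ and closes the induction.

*The total depth.* Since $\Psi\ge0$, (11) bounds the total depth in Case 1 by $96W\Lambda^{5/2}$. The total depth in Case 2 is at most $2\rho d\Lambda^2\le2W\Lambda^2$. Their sum is at most $W\Lambda^3$. The bound on the number of corrections follows from (9). ∎

### A.4 Proof of Lemma 5

Write $\eta_j=A^{-1/2}\xi_j$ with $\xi_j$ standard Gaussian.

(a) Since $A\succeq d\Lambda I$, we have $\eta_j\in B$ whenever $\|\xi_j\|_\infty\le\sqrt\Lambda$. This fails with probability at most $2de^{-\Lambda/2}$.

Let $V$ be a subspace of dimension at most $p+1$. The supremum of $\langle g,\eta_j\rangle/\|g\|_{A^{-1}}$ over nonzero $g\in V$ is the norm of the projection of $\xi_j$ onto $A^{-1/2}V$. By Gaussian concentration, it exceeds
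$$\sqrt{p+1}+\sqrt{2(p+\Lambda)}\le\rho$$
with probability at most $e^{-p-\Lambda}$. The subspaces of Problem 2 are fixed before the probes are drawn. A union bound over the probes and the at most $ne^p$ subspaces proves (a).

(b) Fix $i$ and $D$. The set
$$S=\{e:\tilde\phi_i(x_D(e))\le\tau_{i,D}\}$$
is closed and convex, and it is fixed before the probes are drawn. Suppose that it misses a point of the unit ball of $\|\cdot\|_A$. By separation, $S\subseteq\{e:\langle g,e\rangle\le\|g\|_{A^{-1}}\}$ for some $g\ne0$. Each probe lies in this halfspace with probability less than $0.85$. So all the probes lie in $S$ with probability at most $0.85^\Lambda\le e^{-\Lambda/8}$.

On the event in (a), every $x_D(\eta_j)$ lies in $2B$. If $i$ passes level $D$, Lemma 3 then shows that all the probes lie in $S$. A union bound over $i$ and $D$ proves (b). ∎

### A.5 Proof of Lemma 6

At an accepted attempt without a fault, $q(\{i:D_i>D\})<\theta_D$ for every level $D$. The two terms of $q_i$ give
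$$\#\{i:D_i>D\}<\frac W{D^2},\qquad\sum_{i:D_i>D}\omega_i\le\frac2D\sum_i\omega_i. \tag{12}$$
Taking $D=T$ in the first bound shows that $D_i\le T$ for all $i$. For $U\ge2$, take the level $D$ with $U/2\le D<U$. Then at most $4W/U^2$ indices have $D_i\ge U$. For $U=1$, the same bound follows from $n\le W$.

Each $D_i$ equals $1$ plus the sum of the levels below it. The second bound in (12) therefore gives
$$\sum_i\omega_iD_i\le(1+2\log_2T)\sum_i\omega_i .$$

Stop the epoch at its first fault or at termination. We regard a listing error as occurring just after the correct weights have been doubled. Given the $s$-th accepted attempt, $\omega_i$ doubles with probability $D_i^s/T$. Thus the stopped process satisfies
$$\mathbb E\sum_i\omega_i\le n\Big(1+\frac{1+2\log_2T}T\Big)^T\le enT^3 .$$
Moreover, for each $i$, the process
$$Z_i=\frac1{\omega_i}\exp\Big(\frac1{2T}\sum_sD_i^s\Big),$$
where the sum runs over the steps completed so far, is a nonnegative supermartingale starting at $1$. Indeed, one step multiplies its conditional expectation by $(1-a)e^a\le1$, where $a=D_i^s/(2T)$.

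By Markov's inequality, except with probability $(n+1)e^{-\Lambda}$, we end with $\sum_i\omega_i\le e^{2\Lambda}$ and $Z_i\le e^\Lambda$ for every $i$. Then $\frac1{2T}\sum_sD_i^s\le3\Lambda$, which is (7). ∎

## Appendix B. Proof Details for the Lower Bounds

### B.1 Proof of Lemma 7

(a) Let $x^*=\sum_{j=1}^k\frac{k-j}2v_j$. Each coordinate of $x^*$ is a Rademacher sum of variance at most $k^3/d$. Conditioned on $v_j$, so is $\langle v_j,x^*\rangle-\frac{k-j}2$. If $c_0$ is small enough, Hoeffding's inequality shows that all $d+k$ of these quantities have absolute value at most $1/(4\gamma)$, with probability at least $9/10$. Then $\|x^*\|\le\sqrt d$, $M(x^*)=1$, and every link is at most $1$ at $x^*$. Hence $f(x^*)=1$.

(b) Run the algorithm against a simulated oracle with a counter $J$, initially $0$. On a query $(i,x)$, the simulator first increases $J$ by one if $J<k$ and $i=i_{J+1}$. It then answers as though only the links $1,\dots,J$ existed.

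When the counter equals $J$, the vectors $v_j$ with $j>J$ are independent of the transcript. For the next query point or output $x$, Hoeffding's inequality gives
$$\Pr\big[|\langle v_j,x\rangle|\ge M(x)/4\big]\le2e^{-\gamma^2/32}\le2(nd)^{-12}\qquad(j>J).$$
By a union bound, none of these events occurs, except with probability $1/20$. Assume this from now on.

Consider a query made when the counter equals $J$. Every link $j\ge J+2$ satisfies $\lambda_j(x)<M(x)/2$. Links are $2$-Lipschitz, $M$ is $\gamma$-Lipschitz, and $M\ge1$. So these links stay strictly below $M$ on the ball of radius $1/(10\gamma)$ around $x$. Link $J+1$ is included whenever it belongs to the queried component. The simulated and true answers therefore agree.

When the counter first reaches $J$, the owner $i_{J+1}$ is uniform and independent of the transcript. With conditional probability at least $1/2$, the next increase then takes more than $n/2$ queries. To reach $k/8$ within $nk/64$ queries, at most $k/32$ of the first $k/8$ increases can take that long. By stochastic domination and Hoeffding's inequality, this has probability at most $e^{-k/64}\le1/20$.

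Outside these two exceptional events, the output satisfies $|\langle v_{k/8},x\rangle|<M(x)/4$. Suppose that $f(x)\le1+1/n$. Every $f_i$ is at least $1$, so every $f_i(x)$ is at most $2$. Hence $M(x)\le2$, and every link is at most $2$ at $x$. Summing the first $k/8$ links gives
$$\langle v_{k/8},x\rangle\ge\frac k2-\frac k4>\frac12\ge\frac{M(x)}4,$$
a contradiction. ∎

### B.2 Proof of Theorem 5

In Cases 3 and 4, use the components of Definition 3, with $L=\gamma$.

In Cases 1 and 2, put $\ell=100n\gamma^2$ and replace each $f_i$ by its Moreau envelope
$$\min_v\Big\{f_i(v)+\frac\ell2\|x-v\|^2\Big\}.$$
The envelope is convex and $\ell$-smooth, and it lies between $\max\{1,f_i-\frac1{200n}\}$ and $f_i$. The minimizing $v$ is within $\gamma/\ell<1/(10\gamma)$ of $x$. So one query of the kind allowed in Lemma 7(b) determines its value and gradient at $x$.

In Cases 2 and 4, take $\psi=0$ and $R=\sqrt d$. In Cases 1 and 3, take $\psi(x)=\frac\mu2\|x\|^2$ with $\mu=1/(100nd)$, and take $\Delta=k$.

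On the event in Lemma 7(a), the instance satisfies the promises of its case, and
$$F^*\le1+\frac1{200n},\qquad F\ge f-\frac1{200n}.$$
An algorithm with expected error at most $1/(4n)$ has error at most $1/(2n)$ with probability at least $1/2$. In that event its output satisfies $f(x)\le1+1/n$. Over the random instance, this happens with probability at least $9/20$. By Lemma 7(b), the algorithm must make more than
$$\frac{nk}{64}=\Omega\big(nd^{1/3}/\log^{2/3}(nd)\big)$$
queries in the worst case. ∎
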